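# On Exact Universal Simulation of Continuous Sources Without Copying the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal simulator receives training data from an unknown member of a class of sources. It must output a sample that has exactly the law of the source and reveals little about the data. Merhav and Weinberger treated this problem for parametric families on finite alphabets. We ask for which classes of memoryless sources on a general alphabet it can be solved at all.

Let the class be any set of densities that is compact in the supremum norm and bounded away from zero. We prove that the following are equivalent: (i) there is an exact simulator for which, uniformly in the output value, the information revealed about each training symbol is bounded and the number of symbols read has an exponential tail; (ii) the unknown density is an analytic function of the probabilities of finitely many events. Finite dimensionality and analyticity are thus forced by the simulation problem itself. For translation-invariant classes on a torus, the uniformity in the output value can be dropped, and (i) refers to ordinary mutual information.

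For regular analytic families of this kind, of dimension $d$, the least mutual information for $n=o(m)$ output symbols is asymptotically $dn/(2m)$ nats, among simulators whose training length has an exponential tail and exceeds $m$ by a vanishing amount on average. If the training length is strictly fixed, analyticity no longer suffices. The circular location family with density proportional to $(\cosh a-\cos x)^{-\beta}$, $a>0$, $\beta\ne0$, then admits finite mutual information if and only if $\beta\ge1$ or $\beta$ is a negative integer. For Gaussian location mixtures with unknown weights and means, every fixed-length exact simulator copies.

**Index Terms:** Random process simulation, mutual information, memorization, Bernoulli factories, analytic families.

## 1 Introduction

Synthetic speech, textures and noise are usually generated from recorded examples, since the probability law to be imitated is unknown. The synthetic data should follow that law, and they should also be new. Replaying the recording meets the first requirement perfectly, so the difficulty lies in meeting both.

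Merhav and Weinberger [17] formalized this problem. A training sequence $X^m$ is mapped to an output $Y^n$ that has exactly the law of the source, whichever member of the class it is, and $I(X^m;Y^n)$ is to be minimized. For finite-alphabet exponential families and unlimited random bits, their optimal scheme draws a sequence from the type class of $X^m$ and truncates it. Its cost for large $m-n$ is $\frac{d'}2\log\frac m{m-n}+o(1)$, where $d'$ is a lattice dimension. Later work added delay constraints [16], fidelity criteria [18] and unknown Markov order [14], again for finite alphabets. Related lines of work concern approximate sample amplification [1] and lower bounds on memorization in classification [5], [8]. Recently, Bi *et al.* [2] determined the bias that novelty constraints force on a generator in histogram models.

On a continuous alphabet, copying a single symbol costs infinite information. The type class method is also largely unavailable: under the usual regularity conditions, only exponential families have sufficient statistics of bounded dimension [13]. It is therefore unclear which classes have any solution of finite cost. Such a solution yields a nonnegative unbiased density estimator, and classical results exclude unbiased density estimators for large convex classes [21], [3]. Those results do not address general classes, or parametric families such as Student's or Laplace's.

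In this paper, we answer the question without assuming any parametrization. The simulator reads independent symbols $X_1,X_2,\ldots$ from the source, uses independent random bits, and stops after $N$ symbols. The model of [17] is the case $N\equiv m$. For a single output symbol $Y$, we impose three conditions:

**S1.** For every source in the class, $N$ is finite and $Y$ has exactly the law of the source.

**S2.** For every source and every $i$, the divergence $D(P_{X_i|Y=y}\|P_{X_i})$ is an essentially bounded function of $y$.

**S3.** There are $C<\infty$ and $\rho<1$ such that $\Pr\{N>t\mid Y\}\le C\rho^t$ almost surely, for every source and every $t$.

Condition S2 is a weak prohibition of copying. It concerns one training symbol at a time, and the bound may be arbitrarily large. The average of the divergence in S2 is $I(X_i;Y)$. Condition S3 holds for every fixed-length simulator.

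Our main result applies to classes of densities that are compact in the supremum norm and bounded away from zero. It states that S1–S3 can be met *if and only if the source is an analytic function of finitely many of its probabilities*. If S3 is weakened to uniform integrability, the class must still be finite-dimensional. For translation-invariant classes on a torus, the conditioning on the output can be removed from S2 and S3. In such a class, one member that is not real-analytic, even an infinitely differentiable one, makes $I(X^m;Y^n)$ infinite for every exact fixed-length simulator.

For regular analytic families of dimension $d$, we then find the optimal cost when $n=o(m)$ and an occasional excess over $m$ symbols is allowed. It is asymptotically $dn/(2m)$ nats, whether or not the family is exponential. Finally, we show that the occasional excess matters. With $N\equiv m$, feasibility depends on complex singularities of the density and on parameter values outside the class. We do not characterize all classes that can be simulated at fixed length, and we do not determine the optimal cost when $n$ is proportional to $m$.

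Several ideas come from elsewhere. Exact simulation with a stopping time is the subject of Bernoulli factories [12]. Nacu and Peres [19] proved that a coin of bias $g(p)$ can be simulated with exponential tails from a coin of bias $p$ precisely when $g$ is analytic. This is the closest earlier characterization, and we use it in our construction. In our problem the function to be simulated is the identity, and analyticity is a property of its *domain*, caused by the prohibition of copying. To prove this, we view the class as a set of fixed points and apply a Lyapunov–Schmidt reduction, in the manner of Foias and Temam's treatment of stationary Navier–Stokes flows [9]. We also use the random reordering of [17], Hoeffding's projection [10], and Pólya's positivity argument [20].

Section 2 sets up the problem. Section 3 proves the characterization, Section 4 determines the optimal cost, and Section 5 treats fixed training lengths.

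## 2 Notation, Preliminaries, and Problem Formulation

The alphabet $\mathcal A$ is a standard Borel space with a reference probability measure $\mu$. A memoryless source is identified with the density $f$ of one symbol. Logarithms are natural, function spaces are complex, and $\|\cdot\|$ is the norm of $L^\infty(\mu)$ or the corresponding operator norm. The letter $C$ denotes constants that may change from line to line. Except in Subsection 5.2, the class $\mathcal P$ satisfies the following assumption.

**A1.** *$\mathcal P$ is a compact subset of $L^\infty(\mu)$, and $f\ge c>0$ for all $f\in\mathcal P$.*

A *quantizer* is a measurable map $q:\mathcal A\to\{1,\ldots,\nu\}$ whose cells have positive measure. The vector of cell probabilities under $f$ is denoted by $\tau(f)$.

**Definition.** The class $\mathcal P$ is *analytic* if there are a quantizer $q$, an open set $\Omega\subset\mathbb C^\nu$ containing $\tau(\mathcal P)$, and a holomorphic map $F:\Omega\to L^\infty$ such that
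$$f=F(\tau(f)),\qquad f\in\mathcal P. \tag{1}$$

Section 4 shows that compact pieces of regular analytic parametric families have this property. Examples are the Cauchy, Student and logistic location families with $|\theta|\le1$, taking for $\mu$ the member with $\theta=0$. The corresponding Laplace family satisfies A1 but is not analytic. Indeed, its cell probabilities are differentiable in $\theta$, whereas its densities are not differentiable in the norm $\|\cdot\|$.

A *simulator* has an unlimited supply of random bits, and $N$ is a stopping time given these bits. It is *exact* if, for every $f\in\mathcal P$, it halts almost surely and outputs $Y^n$ with independent components of density $f$. We write $X=(X_1,X_2,\ldots)$.

For an exact simulator with $n=1$, put
$$W_t(B|x^t)=\Pr\{N=t,\ Y\in B\mid X^t=x^t\}.$$
For $h_1,\ldots,h_t\in L^\infty$, let $A_t(h_1,\ldots,h_t)$ be the density of the measure $\int W_t(\cdot|x^t)\prod_ih_i(x_i)\,d\mu^t$. This multilinear map does not depend on the source, and for every $f\in\mathcal P$,
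$$A_t(h_1,\ldots,h_t)(y)=f(y)\,\boldsymbol E_f\Big[1\{N=t\}\prod_{i=1}^t\frac{h_i(X_i)}{f(X_i)}\,\Big|\,Y=y\Big]. \tag{2}$$
Exactness gives the fixed-point equation
$$f=\sum_tA_t(f,\ldots,f),\qquad f\in\mathcal P. \tag{3}$$
The truncation $\Phi_T(g)=\sum_{t\le T}A_t(g,\ldots,g)$ is a continuous polynomial on $L^\infty$. Its derivative at $g$ is denoted by $\Phi_T'(g)$.

A *smoothing sequence* is a sequence of finite-rank operators $\Pi_j$ that are contractions on $L^1$, $L^2$ and $L^\infty$, are self-adjoint on $L^2$, and converge strongly to the identity on $L^2$. Conditional expectations with respect to a generating sequence of successively finer quantizers form one example. Fejér means on a torus form another. We put $Q_j=\mathrm{id}-\Pi_j$.

For $p\in\{1,\infty\}$, let $\mathcal K_p$ be the closure, in the operator norm of $L^p$, of the integral operators with bounded kernels.

**Lemma 1** *The norm of $KQ_jK$ on $L^p$ tends to zero, uniformly for $K$ in any compact subset of $\mathcal K_p$. In particular, $\mathrm{id}-Q_jK$ is invertible for all such $K$ once $j$ is large.*

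*Proof.* An operator $K$ with a bounded kernel maps $L^1$ boundedly into $L^\infty$ and is Hilbert–Schmidt on $L^2$. Hence $Q_jK$ and $KQ_j$ tend to zero in the operator norm of $L^2$. Factor $KQ_jK$ through $L^2$, as $K(Q_jK)$ for $p=\infty$ and as $(KQ_j)K$ for $p=1$. This proves convergence for bounded kernels.

Since $Q_j$ has norm at most 2, the maps $K\mapsto KQ_jK$ are equicontinuous on bounded sets. Convergence therefore extends to $\mathcal K_p$ and is uniform on compact sets. Finally, $\mathrm{id}-Q_jK$ is invertible whenever $(Q_jK)^2$ has norm less than one. □

## 3 The Case of a General Class

### 3.1 Main Theorem

**Theorem 1** *Let $\mathcal P$ satisfy Assumption A1.*

*(a) A simulator satisfying S1–S3 exists if and only if $\mathcal P$ is analytic.*

*(b) Suppose that a simulator satisfies S1, S2, and*
$$\boldsymbol E_f[N1\{N>t\}\mid Y]\le u(t),\qquad f\in\mathcal P,\ t\ge0, \tag{4}$$
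*where $u$ is finite and $u(t)\to0$. Then, for some quantizer and some $C$,*
$$\|f-g\|\le C\,|\tau(f)-\tau(g)|,\qquad f,g\in\mathcal P.$$

*(c) If $\mathcal P$ is analytic and $n=o(m)$, there are exact simulators such that, for every $f\in\mathcal P$, $I(X;Y^n)=O(n/m)$ and $\boldsymbol E(N-m)^+$ decays exponentially in $m$.*

*Comments:*

(i) By parts (a) and (c), if the weak guarantee S2 can be met together with S1 and S3, then the total mutual information can be made to vanish.

(ii) Part (b) says that $\mathcal P$ is bi-Lipschitz equivalent to a subset of a Euclidean space. It excludes every infinite-dimensional convex class, however smooth its members are.

(iii) In general, S2 cannot be replaced by $I(X_i;Y)<\infty$. Partition $\mathcal A$ into cells $B_j$ with $\mu(B_j)=2^{-j}$, $j\ge1$. Take all densities that are constant on each cell and satisfy $|f-1|\le1/(2j)$ on $B_j$. This class is infinite-dimensional, but drawing $Y$ from $\mu$ conditioned on the cell of $X_1$ is exact and has finite mutual information.

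The proof uses two lemmas, which are established in Appendices A and B. The first constructs a simulator from the map $F$ in (1).

**Lemma 2** *Let $\mathcal S$ be a compact set of probability vectors on $\{1,\ldots,\nu\}$. Let $F$ be an $L^\infty$-valued holomorphic map near $\mathcal S$ whose values on $\mathcal S$ are densities, uniformly bounded away from zero. Then there is a simulator that uses only $q(X_1),q(X_2),\ldots$ and outputs one symbol of density $F(\tau)$ whenever $q(X_i)$ has law $\tau\in\mathcal S$. It satisfies the bound in S3 uniformly on $\mathcal S$, and $W_t(\cdot|x^t)\le t\mu$.*

The second lemma reduces the mutual information. Define the *$(m,n)$-extension* of a one-symbol simulator as follows. Permute $X_1,\ldots,X_m$ uniformly at random, leaving the later symbols in place. Then run the simulator $n$ times on consecutive portions of the resulting sequence.

**Lemma 3** *Consider a one-symbol simulator that is exact for $f\ge c$, has an exponential tail for $N$ under $f$, and satisfies $W_t(\cdot|x^t)\le Ct\mu$.*

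*(a) There is a unique $\ell\in L^2(f\otimes f)$, centered in its first argument, with the following property. For bounded $h$ with $\boldsymbol E_fh=0$, the output density for the input $f(1+\epsilon h)$ has derivative $f(y)\boldsymbol E_f[\ell(X_1,y)h(X_1)]$ at $\epsilon=0$.*

*(b) If $n=o(m)$, the $(m,n)$-extension is exact for $f$, its $\boldsymbol E(N-m)^+$ decays exponentially in $m$, and*
$$\limsup_{m\to\infty}\frac mn\,I(X;Y^n)\le\frac12\|\ell\|_{L^2(f\otimes f)}^2 .$$

*Proof of Theorem 1.* We first show that S1 and S2 imply
$$\Phi_T'(f)\in\mathcal K_\infty\qquad\text{for all }T\text{ and all }f\in\mathcal P. \tag{5}$$
Let $r_i(x,y)$ be the density of $P_{X_i|Y=y}$ with respect to $P_{X_i}$. By (2),
$$(\Phi_T'(f)h)(y)=f(y)\sum_{i\le T}\boldsymbol E_f\Big[1\{i\le N\le T\}\frac{h(X_i)}{f(X_i)}\,\Big|\,Y=y\Big]. \tag{6}$$
This is an integral operator whose kernel lies between $0$ and $f(y)\sum_{i\le T}r_i(x,y)$. By S2, uniformly in $y$,
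$$\int_{\{r_i>M\}}r_i(x,y)f(x)\,d\mu(x)\le\frac C{\log M}.$$
Deleting the set $\{r_i>M\}$ from the $i$th summand therefore leaves a bounded kernel and changes the operator by $O(1/\log M)$ in norm. This proves (5).

We turn to part (b), working with an arbitrary smoothing sequence. Let $f,g\in\mathcal P$ and $h=f-g$. The inequality $|a-b|\le(a+b)|\log(a/b)|$ gives
$$\Big|\prod_{i\le t}f(x_i)-\prod_{i\le t}g(x_i)\Big|\le\frac{t\|h\|}c\Big(\prod_{i\le t}f(x_i)+\prod_{i\le t}g(x_i)\Big).$$
Subtract the equations (3) for $f$ and $g$. By this bound, (2) and (4), the terms with $t>T$ contribute at most $Cu(T)\|h\|$ in norm. Taylor's formula for $\Phi_T$ then yields
$$h=Kh+e,\qquad K=\Phi_T'(g),\qquad\|e\|\le\big(Cu(T)+C_T\|h\|\big)\|h\|. \tag{7}$$
By (4) and (6), $\|K\|\le B$ for a constant $B$ independent of $T$ and $g$.

Write $Kh=K\Pi_jh+KQ_jh$, and substitute (7) into the last term. We obtain
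$$\|h\|\le B\|\Pi_jh\|+\|KQ_jK\|\,\|h\|+(2B+1)\|e\|.$$
Choose $T$ and then $\delta>0$ so that $(2B+1)\|e\|\le\|h\|/4$ whenever $\|h\|\le\delta$. The operators $\Phi_T'(g)$, $g\in\mathcal P$, form a compact subset of $\mathcal K_\infty$. By Lemma 1, $\|KQ_jK\|\le1/4$ for all large $j$. Thus $\|h\|\le2B\|\Pi_jh\|$ whenever $\|h\|\le\delta$.

The differences $h=f-g$ with $\|h\|\ge\delta$ form a compact set that avoids zero. On this set $\Pi_jh\to h$ uniformly in $L^2$, so $\|\Pi_jh\|$ is bounded away from zero for large $j$. Consequently, for all large $j$,
$$\|f-g\|\le C\|\Pi_j(f-g)\|,\qquad f,g\in\mathcal P. \tag{8}$$
Taking the $\Pi_j$ to be conditional expectations proves part (b).

Next, assume S1–S3. Condition S3 implies (4), so (8) holds. If a complex $g$ satisfies $\|g-f\|<r$ for some $f\in\mathcal P$, then (2) and S3 give
$$\|A_t(g,\ldots,g)\|\le C\rho^t(1+r/c)^t .$$
For small $r$, the polynomials $\Phi_T$ therefore converge uniformly on the $r$-neighborhood of $\mathcal P$ to a holomorphic map $\Phi$. By Cauchy's estimates and (5), $\Phi'(f)\in\mathcal K_\infty$ for $f\in\mathcal P$, and these operators form a compact set.

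Fix $j$ so large that (8) holds and that $\mathrm{id}-Q_j\Phi'(f)$ is invertible for every $f\in\mathcal P$. Define
$$\Psi(g)=g-Q_j\Phi(g). \tag{9}$$
By the inverse function theorem, $\Psi$ is locally biholomorphic at every point of $\mathcal P$. By (3), $\Psi(f)=\Pi_jf$ on $\mathcal P$, so (8) shows that $\Psi$ is injective on $\mathcal P$.

It follows that $\Psi$ is injective on a neighborhood of $\mathcal P$. Otherwise, there would be pairs of distinct points with equal images approaching $\mathcal P$. Along a subsequence they would converge to two points of $\mathcal P$ with equal images, hence to the same point, contradicting local injectivity.

Thus $\Psi^{-1}$ is holomorphic on a neighborhood of $\Pi_j\mathcal P$, and
$$f=\Psi^{-1}(\Pi_jf),\qquad f\in\mathcal P. \tag{10}$$
When $\Pi_j$ is a conditional expectation, $\Pi_jf$ is a linear function of $\tau(f)$. Hence (10) has the form (1), and $\mathcal P$ is analytic.

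Conversely, let $\mathcal P$ be analytic, and apply Lemma 2 with $\mathcal S=\tau(\mathcal P)$. The resulting simulator satisfies S1 and S3. It uses $X_i$ only through $q(X_i)$, so the divergence in S2 is at most $-\log\min_a\tau_a(f)$. This completes part (a). Applying Lemma 3 to the same simulator gives part (c). □

### 3.2 Translation-Invariant Classes

The example in Comment (iii) concentrates its information on rare outputs. Translation invariance rules this out.

**Theorem 2** *Let $\mathcal A$ be a finite-dimensional torus with uniform measure $\mu$. Let $\mathcal P$ be a translation-invariant class of continuous densities satisfying A1. The following are equivalent:*

*(a) There is an exact one-symbol simulator with $\sup_{f\in\mathcal P}\Pr_f\{N>t\}\le C\rho^t$, $\rho<1$, such that $I(X_i;Y)<\infty$ for all $i$ under at least one $f\in\mathcal P$.*

*(b) $\mathcal P$ is analytic.*

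*When they hold, every member of $\mathcal P$ is a real-analytic function on $\mathcal A$.*

*Comment:* If some member is not real-analytic, it follows that every exact fixed-length simulator has $I(X^m;Y^n)=\infty$, under every source in the class.

*Proof.* Theorem 1 shows that (b) implies (a). Assume (a). The law of $(X_i,Y)$ is absolutely continuous with respect to $\mu\otimes\mu$ under one source. It is then so under all of them, since their laws on any finite number of symbols are equivalent.

Modify the simulator by drawing a uniform $S\in\mathcal A$, adding $S$ to all the inputs, and subtracting $S$ from the output. This preserves exactness, the tail bound, and absolute continuity. The measure $\mu^t(dx^t)W_t(dy|x^t)$ is now invariant under simultaneous translation of its arguments. Hence there is a finite measure $w_t$ on $\mathcal A^t$ such that
$$A_t(h_1,\ldots,h_t)(y)=\int\prod_ih_i(y+v_i)\,w_t(dv^t). \tag{11}$$
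The one-coordinate marginals of $w_t$ have densities $k_{t,i}\in L^1$.

For bounded $g$, the kernel of $\Phi_T'(g)$ is therefore bounded in modulus by $k(x-y)$ for some $k\in L^1$. Deleting the set $\{k(x-y)>M\}$ changes the operator by at most $\int_{\{k>M\}}k\,d\mu$, both on $L^1$ and on $L^\infty$. Thus
$$\Phi_T'(g)\in\mathcal K_1\cap\mathcal K_\infty,\qquad g\in L^\infty. \tag{12}$$

Next, put $a_t=A_t(f,\ldots,f)$, and choose $\epsilon>0$ with $(1+\epsilon)\rho<1$. The class is equicontinuous and bounded away from zero. By (11), $a_t(y)\le(1+\epsilon)^ta_t(y')$ whenever $y'-y$ lies in a fixed neighborhood of zero. Integrating over $y'$ gives
$$a_t(y)\le C(1+\epsilon)^t\Pr\{N=t\},$$
which implies S3.

The proof of Theorem 1 used S2 only through (5), and (12) supplies (5). Hence $\mathcal P$ is analytic.

Finally, apply (10) with Fejér means. The map $\theta\mapsto\Pi_jf(\cdot-\theta)$ is a trigonometric polynomial, so $\theta\mapsto f(\cdot-\theta)$ is analytic in the supremum norm. Evaluation at a point shows that $f$ is real-analytic. □

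## 4 The Case of a Regular Analytic Family

Let $\Theta$ be a real-analytic manifold of dimension $d\ge1$. Let $\theta\mapsto f_\theta$ be an injective real-analytic map from $\Theta$ into the densities in $L^\infty$, with injective derivative. If $\Theta_0\subset\Theta$ is compact and $\mathcal P=\{f_\theta:\theta\in\Theta_0\}$ satisfies A1, we call $\mathcal P$ a *regular analytic family*.

**Theorem 3** *Let $\mathcal P$ be a regular analytic family of dimension $d$, and let $n=n(m)$.*

*(a) Let $\theta$ be an interior point of $\Theta_0$. Consider a sequence of exact simulators, each having an exponential tail for $N$ under $f_\theta$, with $\boldsymbol E_\theta(N-m)^+\to0$. Then, under $f_\theta$,*
$$\liminf_{m\to\infty}\frac mn\,I(X;Y^n)\ge\frac d2 .$$

*(b) The class $\mathcal P$ is analytic. If $n=o(m)$, then for every $\epsilon\in(0,1)$ there is a sequence of exact simulators such that, for all $\theta\in\Theta_0$, $\boldsymbol E_\theta(N-m)^+$ decays exponentially in $m$ and*
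$$\limsup_{m\to\infty}\frac mn\,I(X;Y^n)\le\frac d{2(1-\epsilon)} .$$

*Comment:* The value $dn/(2m)$ is the leading term of $\frac d2\log\frac m{m-n}$, which is the expression in [17] with the lattice dimension replaced by the number of parameters. One scheme serves all the sources in the family.

*Proof.* Fix $\theta$. Choose local coordinates in which the score $s=\nabla_\theta\log f_\theta$ has identity covariance. The score is bounded.

For part (a), exactness gives, for $\theta'$ near $\theta$,
$$\int sf_{\theta'}\,d\mu=\boldsymbol E_\theta\Big[s(Y_j)\prod_{i\le N}\frac{f_{\theta'}(X_i)}{f_\theta(X_i)}\Big].$$
The exponential tail permits differentiation under the expectation. Taking the trace at $\theta'=\theta$ gives the usual score identity
$$d=\boldsymbol E\Big[s(Y_j)\cdot\sum_{i\le N}s(X_i)\Big].$$
Put $V=m^{-1}\sum_{i\le m}s(X_i)$. Scores of unread symbols are conditionally centered, and scores with $m<i\le N$ contribute $O(\boldsymbol E(N-m)^+)$. Therefore
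$$\boldsymbol E[s(Y_j)\cdot V]=\frac{d+o(1)}m .$$

Also, $\log\int e^{V\cdot s}f_\theta\,d\mu\le|V|^2/2+C|V|^3$, where $\boldsymbol E|V|^2=d/m$ and $\boldsymbol E|V|^3=O(m^{-3/2})$. The Donsker–Varadhan inequality, applied conditionally on $X^m$, now yields
$$I(X;Y_j)\ge\boldsymbol E[s(Y_j)\cdot V]-\boldsymbol E\log\int e^{V\cdot s}f_\theta\,d\mu\ge\frac{d+o(1)}{2m},$$
uniformly in $j$. Since the $Y_j$ are independent, $I(X;Y^n)\ge\sum_jI(X;Y_j)$. This proves part (a).

For part (b), we first choose the quantizer. Put $s_q=\boldsymbol E_\theta[s|q]$ and $J_q=\boldsymbol E_\theta[s_qs_q^{\mathsf T}]$. The unit-variance directional scores, with $\theta$ ranging over $\Theta_0$, form a compact subset of $L^2$. A sufficiently fine quantizer therefore satisfies $J_q\succeq(1-\epsilon)\,\mathrm{id}$ throughout $\Theta_0$.

The normalized differences $(f_\theta-f_{\theta'})/\|f_\theta-f_{\theta'}\|$ also have compact closure, since they approach unit tangent vectors as $\theta'$ and $\theta$ merge. Hence a sufficiently fine quantizer annihilates none of them, and $\theta\mapsto\tau(f_\theta)$ is injective on $\Theta_0$.

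Consider the analytic map
$$(\theta,v)\mapsto\tau(f_\theta)+v,\qquad v\in\mathbb R^\nu,\quad\sum_av_a\nabla_\theta\log\tau_a(f_\theta)=0 .$$
On the compact set $\Theta_0\times\{0\}$ it is injective, and its derivative is invertible because $J_q$ is. It therefore has an analytic inverse near $\tau(\mathcal P)$. Let $\pi(\tau)$ be the $\theta$-component of this inverse, and put $F(\tau)=f_{\pi(\tau)}$. The map $F$ extends holomorphically to a complex neighborhood of $\tau(\mathcal P)$ and satisfies (1). Thus $\mathcal P$ is analytic.

Apply Lemma 2, taking for $\mathcal S$ a small compact neighborhood of $\tau(\mathcal P)$ in the probability simplex. Along the input perturbation $f_\theta(1+\delta h)$, the derivative of $\pi$ at $\delta=0$ is $J_q^{-1}\boldsymbol E[s_qh]$. The kernel in Lemma 3 is therefore
$$\ell(x,y)=s(y)^{\mathsf T}J_q^{-1}s_q(x).$$
Its squared norm is $\operatorname{tr}J_q^{-1}\le d/(1-\epsilon)$, and Lemma 3 completes the proof. □

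## 5 The Case of a Fixed Training Length

We now require $N\equiv m$. The map $\Phi=A_m(\cdot,\ldots,\cdot)$ then extends to a polynomial on all of $L^1$, because
$$\|A_m(h_1,\ldots,h_m)\|_1\le\prod_i\|h_i\|_1 .$$
The equation $\Phi(f)=f$ consequently persists under analytic continuation, which creates new obstructions.

### 5.1 Location Families

Let $\mathcal A=\mathbb R/2\pi\mathbb Z$ with uniform measure $\mu$. Let $f$ be a positive continuous density, and let $\mathcal P$ consist of its translates $f_\theta=f(\cdot-\theta)$. Write $\hat f(k)=\int e^{-ikx}f\,d\mu$.

**Theorem 4** *(a) Suppose that an exact fixed-length simulator has $I(X^m;Y^n)<\infty$ for some $\theta$. Then $f$ is holomorphic in a maximal strip $|\operatorname{Im}z|<\eta_0$ with $\eta_0>0$. If $\eta_0<\infty$, then*
$$\sup_{0\le\eta<\eta_0}\int|f(x+i\eta)|\,d\mu(x)=\infty. \tag{13}$$

*(b) Let $f$ be continuously differentiable, with $\hat f(1)\ne0$. Suppose that, for some $m_0$, every $k>0$ with $\hat f(k)\ne0$ can be written as $k=k_1+\cdots+k_{m_0}$, with all $\hat f(k_i)\neq0$, in such a way that*
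$$\sum_k|\gamma_k|<\infty,\qquad\gamma_k=\frac{\hat f(k)}{\hat f(k_1)\cdots\hat f(k_{m_0})}. \tag{14}$$
*Then, for $n=o(m)$ and every $\epsilon>0$, there are exact simulators with $N\equiv m$ such that, for every $\theta$,*
$$\limsup_{m\to\infty}\frac mn\,I(X^m;Y^n)\le\frac12+\epsilon .$$
*The constant $1/2$ is optimal.*

*Proof.* Part (b) is proved in Appendix C. For part (a), retain only the first output symbol, and symmetrize the simulator as in the proof of Theorem 2. That theorem gives $\eta_0>0$. By (12) and continuity, $\Phi'(g)\in\mathcal K_1$ for every $g\in L^1$. Put $g_z=f(\cdot+z)$. By the identity theorem, $\Phi(g_z)=g_z$ throughout the strip.

Suppose that $\eta_0<\infty$ and that (13) fails. As $\eta\uparrow\eta_0$, the nonnegative frequencies of $g_{i\eta}$ converge uniformly. Its negative frequencies form a power series in the Hardy space $H^1$, and so converge in $L^1$ by F. Riesz's mean convergence theorem [7, Ch. 2]. Hence $g_z$ has an $L^1$ limit $g$ as $z\to i\eta_0$ within the strip.

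Use Lemma 1 with $p=1$ and Fejér means. For large $j$, the map $\Psi$ of (9) is locally biholomorphic at $g$ in $L^1$. Thus
$$g_z=\Psi^{-1}(\Pi_jg_z)$$
for $z$ in the strip close to $i\eta_0$. Since $\Pi_jg_z$ is an entire function of $z$, this formula extends $z\mapsto g_z$ holomorphically to a disc around $i\eta_0$.

The Fourier coefficients of the extension are $\hat f(k)e^{ikz}$, and they are bounded by its $L^1$ norm. For some $\delta>0$, it follows that $|\hat f(k)|\le Ce^{-(\eta_0+\delta)|k|}$ for $k<0$. The same holds for $k>0$ because $f$ is real. This contradicts the maximality of $\eta_0$. □

Theorem 4 leads to a complete answer for the following densities, which belong to the Jones–Pewsey family [11].

**Corollary 1** *Let $f(x)\propto(\cosh a-\cos x)^{-\beta}$, with $a>0$ and $\beta\ne0$. An exact fixed-length simulator with finite mutual information exists if and only if $\beta\ge1$ or $\beta$ is a negative integer. If $\beta>1$ or $\beta$ is a negative integer, the conclusion of Theorem 4(b) holds.*

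*Proof.* Suppose that $\beta<1$ is not an integer. Then $\eta_0=a$, and $|f(z)|$ is of order $|z-ia|^{-\beta}$ near $ia$. This singularity is integrable, so (13) fails.

In all cases $\hat f(1)\ne0$, because $f$ is a strictly monotone function of $\cos x$. If $\beta$ is a negative integer, $f$ is a trigonometric polynomial and (14) holds with $m_0=1$.

If $\beta>1$, write $f\propto|1-e^{-a}e^{ix}|^{-2\beta}$. The binomial series gives, for $k\ge0$,
$$\hat f(k)\propto e^{-ak}\sum_{j\ge0}b_{j+k}b_je^{-2aj},\qquad b_j=\binom{j+\beta-1}{j}.$$
Hence $\hat f(k)\asymp(1+k)^{\beta-1}e^{-ak}$. Splitting $k$ into $m_0$ nearly equal nonnegative parts gives $\gamma_k=O(k^{-(m_0-1)(\beta-1)})$, which is summable for large $m_0$.

If $\beta=1$, the map $x\mapsto\tan(x/2)$ carries every $f_\theta$ to a Cauchy law on the line [15]. In that coordinate, take $Y=\Lambda X_1+(1-\Lambda)X_2$, with $\Lambda$ uniform on $[0,1]$. Then $Y$ has the same Cauchy law. The mutual information is the differential entropy of $Y$ minus $\boldsymbol E\log|X_1-X_2|$, and both are finite. □

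### 5.2 Finite Mixtures

Let $\varphi$ be either the standard normal density on the line, or a positive real-analytic density on the circle with no vanishing Fourier coefficient, such as a von Mises density. For $k\ge2$, consider the mixtures
$$f(x)=\sum_{j=1}^k\lambda_j\varphi(x-\theta_j),\qquad\lambda_j>0,\quad\sum_j\lambda_j=1 .$$

**Theorem 5** *If a fixed-length simulator is exact on a nonempty open set of parameters $(\lambda,\theta)$, then almost surely every output symbol equals a training symbol.*

*Proof.* Fix one output symbol $Y$. The density $f$ is a real-analytic $L^1$-valued function of the parameters, and the output law is a continuous polynomial in $f$. Exactness therefore extends to all parameter values, and in particular to $(1-\lambda)\varphi+\lambda\varphi(\cdot-\theta)$.

Let $K_i(B|x)=\Pr\{Y\in B\mid X_i=x\}$ under the source $\varphi$. Differentiating the exactness identity at $\lambda=0$ gives, for every $\theta$,
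$$\int\Big[\sum_{i=1}^mK_i(B|x)-1_B(x)\Big]\varphi(x-\theta)\,dx=(m-1)\int_B\varphi\,dx .$$
Convolution with $\varphi$ is injective on bounded functions, so the bracket equals the right-hand side for almost every $x$. Letting $B$ range over a countable generating algebra, we find that, for almost every $x$,
$$\sum_{i=1}^mK_i(dy|x)=\delta_x(dy)+(m-1)\varphi(y)\,dy .$$
Hence $\sum_i\Pr\{Y=X_i\}=1$ under $\varphi$. These events are almost surely disjoint, so their union has probability one. All the mixtures have the same null sets as $\varphi$, which proves the claim. □

*Comment:* On the circle, a small closed ball of parameters with distinct $\theta_j$ defines a regular analytic family of dimension $2k-1$. The derivative is injective because the sequences $l\mapsto e^{-il\theta_j}$ and $l\mapsto le^{-il\theta_j}$ are linearly independent. Theorems 3 and 5 thus apply to the same class. With exactly $m$ training symbols, the simulator must copy. If it may request more symbols with exponentially small probability, then for $n=o(m)$ its mutual information can be brought within any factor greater than one of $(2k-1)n/(2m)$.

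## Appendix A

*Proof of Lemma 2.* We use two published results.

* *Extension theorem* ([4], [6], the vector-valued form of the Oka–Cartan theorem). A Banach-valued holomorphic map on a closed complex submanifold of an open polydisc extends holomorphically to the polydisc.
* *Fast factories* [19, Theorem 2]. Let $g$ be real-analytic on a closed interval in $(0,1)$, with values in $(0,1)$. For $p$ in that interval, a coin of bias $g(p)$ can be simulated from a coin of unknown bias $p$, using a number of tosses that has an exponential tail.

The tail in the second statement is uniform on the interval. This follows from compactness, since a small change of $p$ multiplies the probability of any $t$ tosses by at most $(1+\delta)^t$.

Taking $g$ affine gives the following *conversion rule*. Suppose that we can draw independent copies of a variable $Z\in[-B,B]$, $B\ge2$, whose unknown mean lies in $[\delta,1-\delta]$. Each copy yields a coin of bias $(\boldsymbol EZ+B)/(2B)$. We can therefore toss a coin of bias $\boldsymbol EZ$, using a number of copies with a uniform exponential tail.

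Exponential tails are also preserved under composition. Suppose that the number $R$ of calls to a subroutine has such a tail, and that the length of each call has one uniformly given the past. The total length exceeds $t$ only if $R>\delta t$ or the first $\lfloor\delta t\rfloor$ calls have total length greater than $t$. For small $\delta$, both events are exponentially unlikely, the second by Chernoff's bound.

We now expand $F$ in a series. Let $\Omega$ be its domain. If $z=a+ib\notin\mathcal S$, with $a,b\in\mathbb R^\nu$, consider the real polynomial
$$w\mapsto L-\sum_j(w_j-a_j)^2 .$$
For large $L$, its value at $z$ exceeds its maximum modulus on $\mathcal S$. Cover the compact set $\{\max_j|z_j|\le2\}\setminus\Omega$ using finitely many such polynomials, suitably scaled. We obtain real polynomials $p=(p_1,\ldots,p_r)$, including the functions $z_j/2$, such that
$$\mathcal S\subset G:=\{z:\max_j|p_j(z)|<1\}\subset\Omega .$$

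The map $p$ embeds $G$ as a closed submanifold of the unit polydisc. By the extension theorem, $F=H\circ p$ on $G$, with $H$ holomorphic in the polydisc. Choose $\max_j\max_{\mathcal S}|p_j|<r_1<r_2<1$. Expand $H$ at the origin, apply Cauchy's estimates at radius $r_2$, replace $p$ by $p/r_1$, and take real parts. With $\sigma=r_1/r_2<1$, this gives, for $\tau\in\mathcal S$,
$$F(\tau)(y)=\sum_{\alpha\in\mathbb N^r}c_\alpha(y)\,p(\tau)^\alpha,\qquad\|c_\alpha\|\le C\sigma^{|\alpha|},\qquad\max_{\mathcal S}|p_j|<1. \tag{A.1}$$
The series is continuous in $\tau$. Outside one null set of $y$, the upper and lower bounds on $F(\tau)(y)$ therefore hold for all $\tau\in\mathcal S$.

Each polynomial $p_j(\tau)$ has a bounded unbiased estimator based on a fixed number of quantized symbols. The conversion rule turns it into a random sign with mean $p_j(\tau)$. Draw $\alpha$ with probability proportional to $\sigma^{|\alpha|}$. Multiply together $\alpha_j$ independent signs of type $j$, for all $j$, and multiply the result by $c_\alpha(y)/\Pr\{\alpha\}$. By (A.1), this is a bounded unbiased estimator of $F(\tau)(y)$.

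Let $M=2\max_{\mathcal S}\|F\|$. A second use of the conversion rule gives a coin of bias $F(\tau)(y)/M$. The number $L_y$ of symbols it reads has an exponential tail, uniformly in $\tau$ and $y$. We may assume that $L_y\ge1$.

The simulator draws $y$ from $\mu$, tosses this coin, and outputs $y$ on success. Otherwise it starts a new round. This is rejection sampling, so the output has density $F(\tau)$. The number $R$ of rounds is geometric with mean $M$, and $N$ has an exponential tail.

On $\{N=t\}$, the output is one of the first $t$ proposals, which are independent of $X$. Hence $W_t(\cdot|x^t)\le t\mu$. Finally, if $N>t$, then either the rejected rounds or the last round read more than $t/2$ symbols. Summing over the index of the last round gives
$$\Pr\{N>t,\ Y\in B\}\le\Big(\boldsymbol E[R1\{N>t/2\}]+M\sup_y\Pr\{L_y>t/2\}\Big)\mu(B).$$
Since $R\le N$ and $F$ is bounded away from zero on $\mathcal S$, the bound in S3 follows. □

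## Appendix B

*Proof of Lemma 3.* Let $r_t(x^t,y)$ be the density of $W_t(\cdot|x^t)$ with respect to $f\,d\mu$. In the first part of the proof, $X$ and $Y$ are taken to be independent, with their respective marginal laws. Since $r_t\le Ct$, the quantities $\boldsymbol Er_t^2\le Ct\Pr\{N=t\}$ decay exponentially. Define
$$\ell_t(x,y)=\sum_{i\le t}\Big(\boldsymbol E[r_t(X^t,y)\mid X_i=x]-\boldsymbol Er_t(X^t,y)\Big),\qquad\ell=\sum_t\ell_t .$$
The series converges in $L^2$. For the input $f(1+\epsilon h)$, the output density is
$$f(y)\sum_t\boldsymbol E\Big[r_t(X^t,y)\prod_{i\le t}(1+\epsilon h(X_i))\Big].$$
The exponential decay permits termwise differentiation, which proves the formula in part (a). Uniqueness holds because bounded centered functions are dense among centered $L^2$ functions.

For part (b), let $\iota(m)$ be the mutual information of the $(m,1)$-extension. Its likelihood ratio with respect to the product law is $r^{(m)}=\sum_tr_t^{(m)}$, where $r_t^{(m)}$ is the average of $r_t$ over permutations of the first $m$ symbols. By exactness, $\boldsymbol E[r^{(m)}|Y]=1$.

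For $t\le m$ and fixed $y$, $r_t^{(m)}$ is a U-statistic of order $t$. By Hoeffding's variance formula [10], its variance is at most $(t/m)\boldsymbol Er_t(X^t,y)^2$. By the same formula, for fixed $t$, its centered version differs from $m^{-1}\sum_{i\le m}\ell_t(X_i,y)$ by $O(1/m)$ in $L^2$. For $t>m$, the variance bound follows from Jensen's inequality. Dominated convergence in $t$ now gives
$$\sqrt m\,(r^{(m)}-1)-\frac1{\sqrt m}\sum_{i\le m}\ell(X_i,Y)\longrightarrow0\quad\text{in }L^2 .$$

The squares of the normalized sums have mean $\|\ell\|_2^2$. They are uniformly integrable, as one sees by approximating $\ell$ in $L^2$ by bounded centered kernels, for which the fourth moments are bounded. Hence $m(r^{(m)}-1)^2$ is uniformly integrable, and its mean tends to $\|\ell\|_2^2$.

The ratio $(r\log r-r+1)/(r-1)^2$ lies in $[0,1]$ and tends to $1/2$ as $r\to1$. Therefore
$$m\,\iota(m)\to\tfrac12\|\ell\|_2^2,\qquad\sup_{m\ge0}\iota(m)\le\Big(\sum_t\|r_t\|_2\Big)^2<\infty. \tag{B.1}$$

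Now consider the $(m,n)$-extension under its actual joint law. The permuted sequence is i.i.d., so the successive runs are independent and the extension is exact. Let $S_j$ be the number of symbols consumed by the first $j$ runs. Let $G_j$ consist of the positions and values of those symbols, together with the random bits of those runs.

Given $G_{j-1}$, the remaining symbols are i.i.d., and the $(m-S_{j-1})^+$ of them that lie among the first $m$ are presented in uniformly random order. Also, $Y_j$ is independent of $G_{j-1}$, and $Y^{j-1}$ is a function of $G_{j-1}$. Thus
$$I(X;Y^n)\le\sum_{j=1}^nI(X,G_{j-1};Y_j)=\sum_{j=1}^n\boldsymbol E\,\iota\big((m-S_{j-1})^+\big). \tag{B.2}$$

Chernoff's bound gives $\Pr\{S_n>t\}\le C^ne^{-\lambda t}$ for some $\lambda>0$. Since $n=o(m)$, the event $S_n>\delta m$ is exponentially unlikely for every $\delta>0$. Substituting (B.1) into (B.2) proves the information bound. The same tail estimate shows that $\boldsymbol E(S_n-m)^+$ decays exponentially. □

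## Appendix C

*Proof of Theorem 4(b).* By a *polynomial* in a probability measure $P$ we mean a function $\int v(x_1,\ldots,x_r)\,dP^r$ with bounded $v$. Each Fourier coefficient $\hat P(k)$ is such a polynomial. For a complex number $\zeta$, write $\zeta^{(k)}=\zeta^k$ if $k\ge0$ and $\zeta^{(k)}=\bar\zeta^{\,|k|}$ if $k<0$.

We begin with a polynomial version of the classical one-step efficient estimator. Let $s=-f'/f$. Choose a real trigonometric polynomial $\psi$ with
$$\boldsymbol E_f\psi=0,\qquad\boldsymbol E_f[\psi s]=1,\qquad\boldsymbol E_f\psi^2\cdot\boldsymbol E_fs^2\le1+\epsilon .$$
This is possible by approximating $s/\boldsymbol E_fs^2$, then centering and rescaling. Define
$$\zeta_0=\frac{\hat P(1)}{\hat f(1)},\qquad\zeta_1=\frac{\zeta_0(3-|\zeta_0|^2)}2,\qquad\zeta=\zeta_1\Big(1-i\sum_k\hat\psi(k)\,\zeta_1^{(k)}\hat P(-k)\Big).$$
At $P=f_\theta$, all three equal $e^{-i\theta}$.

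Along a perturbation $f_\theta(1+\delta h)$, the modulus of $\zeta_1$ has zero derivative. Thus $\zeta_1=e^{-i(\theta+\delta b)}+O(\delta^2)$ for some real $b$. The sum in the definition of $\zeta$ is then $\delta(\boldsymbol E_\theta[\psi(\cdot-\theta)h]-b)+O(\delta^2)$. Hence
$$\zeta=e^{-i\theta}\big(1-i\delta\,\boldsymbol E_\theta[\psi(\cdot-\theta)h]\big)+O(\delta^2). \tag{C.1}$$

Next, define
$$\Phi_0(P)(y)=\sum_{|k|\le J}\hat f(k)\,\zeta^{(k)}e^{iky}+2\operatorname{Re}\sum_{k>J}\gamma_k\,\hat P(k_1)\cdots\hat P(k_{m_0})\,e^{iky},$$
omitting the terms with $\hat f(k)=0$. By (14), this is a polynomial with a bounded kernel that integrates to one in $y$. It satisfies $\Phi_0(f_\theta)=f_\theta$. As $J\to\infty$, the kernel of the second sum tends to zero uniformly, while its degree stays at most $m_0$.

Let $f_J$ be the $J$th Fourier partial sum of $f$. Then $f_J\to f$ uniformly and $f_J'\to f'$ in $L^2$. By (C.1), the derivative kernel of $\Phi_0$ at $f_\theta$, in the sense of Lemma 3, is
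$$\ell(x,y)=-\frac{f_J'(y-\theta)}{f(y-\theta)}\,\psi(x-\theta)+o(1),\qquad J\to\infty,$$
with a uniform error term. We can therefore fix $J$ so that $\|\ell\|_2^2\le1+2\epsilon$ for all $\theta$, and so that $\Phi_0(P)\ge\frac12\min f$ whenever $|\zeta(P)|$ is sufficiently close to one.

It remains to obtain positivity for all $P$. Choose $\kappa>0$ with $\kappa(|\zeta|^2-1)^2\le1$ for all $P$, and put
$$\Phi_1=1+\big(1-\kappa(|\zeta|^2-1)^2\big)^j(\Phi_0-1).$$
At every $f_\theta$, the maps $\Phi_1$ and $\Phi_0$ have the same value and the same derivative. Where $|\zeta|$ is close to one, $\Phi_1$ is a convex combination of $1$ and $\Phi_0$. Elsewhere, $\Phi_1\to1$ uniformly as $j\to\infty$. For large $j$, it follows that $\Phi_1(P)\ge c_1>0$ for every probability measure $P$.

Let $v(y|x_1,\ldots,x_r)$ be a real bounded kernel of $\Phi_1$ that integrates to one in $y$. Given $M$ symbols, the average of $v$ over all ordered $r$-tuples of them is $\Phi_1$ evaluated at their empirical measure. This average is at least $c_1$. The average over tuples of distinct indices differs from it by at most $r^2\sup|v|/M$, so it is a bounded probability density when $M$ is large.

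Draw $Y$ from this density. For every source $P$, the output density is $\Phi_1(P)$. We have thus constructed an exact simulator with $N\equiv M$ and derivative kernel $\ell$.

Since $n=o(m)$, its $(m,n)$-extension consumes $nM\le m$ symbols for large $m$. Lemma 3 gives the stated bound. By Theorem 4(a), $f$ is real-analytic, so its translates form a regular analytic family with $d=1$. Theorem 3(a) then shows that the constant $1/2$ is optimal. □
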